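# Beyond Greedy: Near-Optimal Adaptive Policies for Low-Dimensional Coverage with Independent States

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive submodular functions are usually maximized greedily, which guarantees a $1-1/e$ fraction of the optimal return. We show that this loss is avoidable when the items have independent binary states and the objective belongs to one of two geometric classes in fixed dimension. For any fixed $\varepsilon>0$, we compute a policy that never exceeds its budget and earns a $1-\varepsilon$ fraction of the return of the optimal adaptive policy. In the first class, distant items do not interact and nearby items are almost interchangeable. The running time is then $O(L\log L)$ in the number of items $L$, for arbitrary success probabilities. The second class is neighborhood coverage, as used in preference elicitation, with log-probabilities that are Lipschitz in the location. Here the time is $O(L^2)$. The hidden constants are very large but do not depend on the budget. When the probabilities follow an unknown logistic model, we learn such a policy. The $(1-\varepsilon)$-regret, in units of the optimal return, is nearly quadratic in the number of features and independent of the numbers of items and episodes.

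## 1 Introduction

Many sensing and recommendation systems choose items one at a time, observe the outcome of each choice, and earn a return with diminishing gains. Adaptive submodularity (Golovin and Krause 2011) is the standard model of such problems. Its central guarantee is that the greedy policy earns at least $1-1/e$ of the optimum.

Gabillon *et al.* (2014) studied how to learn in this model when the number of items is large. They described each item by features, assumed independent states that follow a generalized linear model, and proposed an algorithm, LinOASM, that converges to the greedy policy. The underlying problem is a partially observable Markov decision process (POMDP) with $2^L$ states. They asked whether a POMDP solver could handle their two applications as efficiently, and considered this unlikely.

Both applications have structure that LinOASM does not use. The geometry that determines the probabilities also determines the objective: a movie covers nearby movies, and a sensing region covers nearby pixels. We show that, in fixed dimension and with independent states, this structure makes the optimal policy approximable to any accuracy.

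There are three obstacles. First, the greedy policy can lose a quarter of the optimum even on a line. Second, geometric approximation schemes return a fixed set of items, and the best fixed set can earn only $1-1/e$ of the optimum. Third, cutting the space into cells does not decompose the problem. The cells share one hard budget, and a single cell may consume a large and random part of it.

Our first contribution is an approximation scheme for the optimal adaptive policy. It covers both objectives of Gabillon *et al.* (2014) under their model of the states. To our knowledge, the best previous polynomial-time guarantee for either objective was $1-1/e$.

Our second contribution is the structural result behind the scheme. In a sum of independent submodular problems, only $\mathrm{poly}(1/\varepsilon)$ of the parts need to be planned jointly. They can be played first, and the other parts can then be coordinated by a price per item. This holds for every budget and arbitrarily small probabilities.

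Our third contribution is a learning algorithm. With $d$ bounded features, it reaches $1-\varepsilon$ of the optimum after $\tilde O(d^2/\varepsilon^2)$ episodes, with no gap assumption. We also show that the restriction on the dimension cannot be dropped, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 2 Adaptive Submodularity and Optimal Policies

Let $I=\{1,\dots,L\}$ be the items. The state $\phi\in\{-1,1\}^L$ has independent entries, with $p_i=P(\phi[i]=1)$. Choosing item $i$ reveals $\phi[i]$, and the item *succeeds* if $\phi[i]=1$. An *observation* $\mathbf y$ records the chosen items $\mathrm{dom}(\mathbf y)$ and their states. We write $\mathbf 0$ for the empty observation, and $\mathbf y'\succeq\mathbf y$ if $\mathbf y'$ extends $\mathbf y$.

Each item has two kinds of *tokens*. Choosing item $i$ yields the token $i^\circ$, and a success also yields $i^+$. The return is
$$f(\mathbf y)=F(T(\mathbf y)),$$
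where $T(\mathbf y)$ is the set of collected tokens and $F$ is a known monotone submodular function with $F(\emptyset)=0$. Let $g_i(\mathbf y)$ be the expected gain of choosing $i\notin\mathrm{dom}(\mathbf y)$. It is non-negative and does not increase as $\mathbf y$ grows. So $f$ is adaptive monotonic and adaptive submodular.

A policy may randomize and may stop early. We denote by $\mathrm{OPT}_k$ the highest expected return of a policy that always chooses at most $k$ items. The budget is $K\le L$, and $\mathrm{OPT}=\mathrm{OPT}_K$.

Two examples illustrate the obstacles from Section 1. In both, the items are unit intervals and the return is the length covered by the successful ones.

In the first example, $K=2$ and the intervals are centered at $-\frac12$, $0$, and $\frac12$. All probabilities are near one, and the middle one is the highest. The greedy policy starts in the middle and earns at most $3/2$, while $\mathrm{OPT}$ is near $2$.

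The second example follows Asadpour and Nazerzadeh (2016). There are $u$ distant sites, each with many copies of one interval. All probabilities equal a small $p$, and $K=u/p$. For large $u$, retrying each site until it succeeds earns nearly $u$, while any fixed set earns at most about $(1-1/e)u$. For $u=1$, the optimum is about $1-1/e$, but a policy that respects the budget only in expectation earns nearly $1$. So the usual relaxation of the budget is too loose for an approximation scheme.

## 3 Near-Optimal Policies in Low Dimension

### 3.1 Model

Each item has a known *location* $\mathbf z_i\in\mathbb R^D$, which its tokens share. We study two classes of problems.

**Definition 1.** *The function $F$ is $(r,a)$-local if the following hold in the $\ell_\infty$ distance.*

* *(L1) $F(T\cup T')=F(T)+F(T')$ whenever every token in $T$ is farther than $r$ from every token in $T'$.*
* *(L2) For any $\eta\in[0,1)$, $F(T)\le e^{a\eta}F(T')$ whenever every token in $T$ is within $\eta r$ of a token of the same kind in $T'$.*

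**Definition 2.** *Let $\mathrm{cov}(A)$ be the number of items within Euclidean distance $r$ of some item in $A$. An $(\alpha,b)$-neighborhood instance, with $\alpha\in(0,1]$, has the return*
$$\alpha\,\mathrm{cov}(A)+(1-\alpha)\,\mathrm{cov}(A^+),$$
*where $A$ and $A^+$ are the chosen and the successful items. Its probabilities satisfy $0<p_i\le p_j\exp(b\|\mathbf z_i-\mathbf z_j\|_2/r)$ for all $i$ and $j$.*

We reduce both classes to the following one, which involves no geometry.

**Definition 3.** *An instance is $m$-cellular if the items are partitioned into cells, and each cell into at most $m$ types, such that $F$ is additive over the cells and $F(T)$ depends only on which pairs (type, kind of token) occur in $T$.*

The number of cells and the sizes of the types are unrestricted. Items of one type may have different probabilities.

In the learning problem, we adopt the model of Gabillon *et al.* (2014). Item $i$ has known features $\mathbf x_i\in\mathbb R^d$ with $\|\mathbf x_i\|_2\le c$, and
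$$p_i=\mu(\mathbf x_i^\top\theta^*),\qquad \mu(u)=1/(1+e^{-u}),$$
for an unknown $\theta^*$ with $\|\theta^*\|_2\le S$. We write $c_\mu=\dot\mu(cS)$. In each episode $t$, a new state is drawn and the learner chooses at most $K$ items, ending with an observation $\mathbf y^t$. Our benchmark is the optimal policy, and the $(1-\varepsilon)$-regret is
$$R_\varepsilon(n)=(1-\varepsilon)\,n\,\mathrm{OPT}-\mathbb E\Big[\sum_{t=1}^n f(\mathbf y^t)\Big].$$

### 3.2 Algorithm

The planner for cellular instances uses prices and batches. Fix $\varepsilon\in(0,1/4]$.

Suppose that the budget is removed and each chosen item costs $\lambda$. Let $V_C(\lambda;\mathbf y)$ be the highest expected gain minus cost of a policy that continues from $\mathbf y$ and chooses only items in cell $C$. Let $V(\lambda;\mathbf y)=\sum_CV_C(\lambda;\mathbf y)$. We omit $\mathbf y$ when it is $\mathbf 0$.

Sort each type by decreasing probability. Cut it into *batches* that end at the positions $k_1<k_2<\dots$, where $k_0=0$ and
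$$k_{s+1}=\min\{\lfloor(1+\varepsilon)(k_s+1)\rfloor,\ \text{size of the type}\}.$$
A *batched* policy chooses whole batches, in order within each type, and abandons a type once it has a success. The state of a type is the number of batches used and whether a success occurred.

Let $\hat V_C(\lambda)$ be the analogue of $V_C(\lambda)$ for batched policies, and let $\hat V=\sum_C\hat V_C$. Dynamic programming over the states of the types computes $\hat V_C(\lambda)$. It also gives a batched policy $\sigma_{C,\lambda}$ that is optimal from every state.

---

**Algorithm 1** CellPlan: Planning in a cellular instance.

*Scale.* Let $g=\max_ig_i(\mathbf 0)$, and stop if $g=0$. Find the largest $\lambda^\circ\in\{2^jg/(2K):j\ge0\}$ with $\hat V(\lambda^\circ)\ge\lambda^\circ K$. Set $Z=6\lambda^\circ K$, and $\lambda_j=(1+\varepsilon)^j\varepsilon Z/K$ for $j\ge-1$.

*Heavy cells.* Let $j_0$ be the least $j\ge0$ with $\hat V(\lambda_j)\le Z/\varepsilon$. Cell $C$ is *heavy* if $\hat V_C(\lambda_{j_0})>\varepsilon^7Z$, and *light* otherwise.

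*Value of the unused budget.* Let $J$ be the least $j\ge j_0+2$ with $\lambda_j>Z$. Let $W_j=\sum_{C\text{ light}}\hat V_C(\lambda_j)$, and let $N_j$ be the total expected number of items chosen by the policies $\sigma_{C,\lambda_j}$ of the light cells. Set
$$U(B)=\min_{j_0+2\le j\le J}(\lambda_jB+W_j).$$

*Phase 1.* Let $K_1=K+\lfloor\varepsilon K\rfloor$. Among batched policies that choose at most $K_1$ items, all in heavy cells, run one that maximizes $\mathbb E[\text{return}+U(B)]$. Here $B$ is the unused part of $K_1$.

*Phase 2.* Let $j\ge j_0+2$ be the least index with $N_j\le B$.

* If $j=j_0+2$, give every light cell the price $\lambda_j$.
* Otherwise, independently give each light cell the price $\lambda_{j-1}$ with probability $q$ and $\lambda_j$ with probability $1-q$, where $qN_{j-1}+(1-q)N_j=B$.

Run the policies of the light cells at their prices, one after another. Abort before any batch that would take this phase above $B+\lfloor\varepsilon K\rfloor$ items.

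*Phase 3.* Choose items greedily until $K_2=K+2\lfloor\varepsilon K\rfloor$ have been chosen in total, or none remain.

*Thinning.* Before Phase 1, draw $K$ of the $K_2$ steps uniformly at random. Execute only these steps. At every other step, give the phases a simulated state drawn from the distribution of the requested item.

---

The learner explores with a fixed design and then plans in the estimated model.

---

**Algorithm 2** LinPlan: Learning a near-optimal policy.

1. Let $M_1$ be the $d\times d$ identity matrix divided by $4S^2$.
2. In episodes $t=1,\dots,n_0$, choose the set $A_t$ of the $K$ items with the largest $\|\mathbf x_i\|_{M_t^{-1}}$. Set $M_{t+1}=M_t+\sum_{i\in A_t}\mathbf x_i\mathbf x_i^\top$.
3. Let $\hat\theta$ maximize the likelihood of the observed states over $\|\theta\|_2\le S$.
4. In all later episodes, run the policy of Theorem 1 with accuracy $\varepsilon/2$ and probabilities $\hat p_i=\mu(\mathbf x_i^\top\hat\theta)$.

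---

### 3.3 Analysis

Running times count arithmetic operations, random draws, and evaluations of $F$. We evaluate $F$ only on sets whose size is bounded independently of $L$ and $K$. Our main result follows.

**Theorem 1.** *Let the states be independent with known probabilities, and let $\varepsilon\in(0,1/2]$. In each case below, there is a randomized policy that always chooses at most $K$ items and has expected return at least $(1-\varepsilon)\mathrm{OPT}$.*

*(a) $F$ is $(r,a)$-local in $\mathbb R^D$ and the probabilities are arbitrary. The policy is computed and executed in time*
$$2^{((2+a)D/\varepsilon)^{O(D)}}L\log L.$$

*(b) The instance is an $(\alpha,b)$-neighborhood instance in $\mathbb R^D$. The time is $O(L^2)$, with a constant that depends only on $\varepsilon$, $D$, $\alpha$, and $b$.*

The proof is in Appendix A. It cuts the space along a randomly shifted grid, merges similar items into types, and applies the next theorem.

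**Theorem 2.** *For any $m$-cellular instance with independent states and any $\varepsilon\in(0,1/4]$, CellPlan chooses at most $K$ items and has expected return at least $(1-114\varepsilon)\mathrm{OPT}$. It runs in time $2^{O(m\varepsilon^{-8}\log(m/\varepsilon))}L\log L$.*

The proof is in Appendix B. Its key point is that the priced value $V_C(\lambda;\mathbf y)$ can only fall as $\mathbf y$ grows. So a light cell stays light along every trajectory. This yields a martingale with small variance, which bounds the gain of any policy in the light cells by about $U(B)$. Here $B$ is the *realized* number of items that the policy chooses there. Interleaving light and heavy cells therefore has almost no value. Phase 2 collects $U(B)$, and Phase 3 covers the case where the best use of the remaining budget lies in the heavy cells.

**Theorem 3.** *Assume independent states that follow the logistic model. Let $F$ be $(r,a)$-local, or let the return be that of Definition 2 with $\mathbf z_i=\mathbf x_i$. Let $\varepsilon\in(0,1/2]$, and let $n_0$ be the least positive integer with*
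$$n_0\ge\frac{4d^2}{\varepsilon^2c_\mu^4}\log(1+4n_0Kc^2S^2).$$
*Then LinPlan satisfies $R_\varepsilon(n)\le n_0\,\mathrm{OPT}$ for all $n$.*

The proof is in Appendix C. Up to logarithms, the bound has the same dependence on $d$ as that of LinOASM. It does not depend on $n$ or on the gaps between gains, and its benchmark is $(1-\varepsilon)\mathrm{OPT}$. Whenever the greedy policy earns less than this benchmark, LinPlan eventually leads it by an amount linear in $n$.

### 3.4 Dimension and Independence Assumptions

The constant in Theorem 1(a) is doubly exponential in $D$. Some superpolynomial dependence is unavoidable.

**Proposition 1.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for no fixed $\varepsilon>0$ does a polynomial-time policy earn $(1-1/e+\varepsilon)\mathrm{OPT}$ for all $(1,0)$-local functions with $D\le\lceil\log_2L\rceil$. This holds even if every $p_i=1/2$.*

*Proof.* Feige (1998, proof of Theorem 5.3) shows that the following is NP-hard for every $\gamma>0$. Given a set system and $k$, decide whether $k$ sets cover the universe or any $k$ sets cover at most a $1-1/e+\gamma$ fraction of it. We may assume that $k$ exceeds any fixed constant.

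Assign each set its own vertex of $\{0,1\}^D$ and place $2k$ copies of it there. Let $F$ be the fraction covered by successful items, and let $K=2k$. Conditions (L1) and (L2) hold because all distances are $0$ or $1$.

The number of successes in $K$ choices is $X\sim\mathrm{Bin}(2k,1/2)$, and $\mathbb E|X-k|\le\sqrt k$. In the first case, visit the $k$ covering sets in random order and retry each until it succeeds. This earns at least $\mathbb E\min\{X/k,1\}\ge1-k^{-1/2}$. In the second case, any $X$ sets cover at most $\max\{X/k,1\}(1-1/e+\gamma)$. So $\mathrm{OPT}\le(1+k^{-1/2})(1-1/e+\gamma)$. For $\gamma=\varepsilon/4$ and large $k$, simulating the assumed policy $O(\varepsilon^{-2})$ times separates the two cases. ∎

We keep the independence assumption of Gabillon *et al.* (2014), and our proofs depend on it. With correlated states, an observation can raise the value of a cell. The data in their experiments are correlated, so our guarantees concern their model of those problems.

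## 4 Applications

We verify that both objectives of Gabillon *et al.* (2014) satisfy our assumptions.

### 4.1 Preference Elicitation

The items are movies, located at their feature vectors. A movie is worth $1$ if it is within distance $0.2$ of a chosen movie that the user likes. It is worth $0.1$ if the only chosen movies within that distance are disliked. This is the return of Definition 2 with $r=0.2$ and $\alpha=0.1$.

The function $\log\mu$ is $1$-Lipschitz. So every $\theta$ with $\|\theta\|_2\le S$ gives probabilities that satisfy Definition 2 with $b=Sr$. Theorems 1(b) and 3 therefore apply. The planning time does not depend on how small the probabilities are.

### 4.2 Adaptive Face Detection

The items are equal square regions of an image. Up to scale, the return is $0.1$ times the area covered by the chosen regions plus $0.9$ times the area covered by the successful ones. More generally, let the regions be axis-parallel cubes of side $r$ in $\mathbb R^D$. We claim that $F$ is $(r,2D)$-local.

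Condition (L1) holds because distant cubes are disjoint. For (L2), take a finite set of centers and assign every point to its nearest center in $\ell_\infty$, breaking ties by a fixed order. By the triangle inequality, each resulting region is star-shaped about its center. Shrinking each region toward its center shows that enlarging all cubes by a factor $t\ge1$ multiplies the volume of their union by at most $t^D$.

Under the premise of (L2), each cube of $T$ lies in a cube of the same kind from $T'$, enlarged by $t=1+2\eta$. Hence $F(T)\le e^{2D\eta}F(T')$. So Theorems 1(a) and 3 apply to face detection with $D=2$, for any number of features $d$.

## 5 Related Work

Golovin and Krause (2011) proved the $1-1/e$ guarantee of the adaptive greedy policy. For independent states, Asadpour and Nazerzadeh (2016) showed that the best non-adaptive policy earns a $1-1/e$ fraction of the optimum, and that this is tight. Gabillon *et al.* (2013; 2014) learn the greedy policy. Agarwal, Ghuge, and Nagarajan (2024) convert offline algorithms for monotone stochastic problems into learning algorithms, and Hu and Ghuge (2026) and Zhuo and Nagarajan (2026) sharpen the regret. These reductions inherit the offline approximation factor, which is what we improve. Our estimation argument uses standard tools from linear and generalized linear bandits (Filippi *et al.* 2010; Abbasi-Yadkori, Pál, and Szepesvári 2011).

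The closest planning results are approximation schemes for other adaptive problems. Bhalgat, Goel, and Khanna (2011) treat stochastic knapsack with an enlarged capacity. Fu, Li, and Xu (2018) treat dynamic programs whose internal value ranges over a set of constant size. Segev and Singla (2021) give faster schemes for problems such as probing for a maximum. A single cell resembles the setting of Fu, Li, and Xu. The coverage pattern of our whole instance, however, can take exponentially many values.

Deterministic geometric coverage is well studied (Badanidiyuru, Kleinberg, and Lee 2012; Jin *et al.* 2017; Chaplick *et al.* 2018; Bhore, Chan, and Manurangsi 2026). We use the shifted grids of Hochbaum and Maass (1985), and we follow this literature in simplifying each cell by rounding or by VC arguments. Pricing a shared budget is also classical (Whittle 1988; Guha and Munagala 2007), and simulated outcomes are a common device in stochastic probing (Gupta, Nagarajan, and Singla 2017). Our new ingredient is that, under submodularity, the constant gap of the priced relaxation can be confined to boundedly many cells.

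## 6 Conclusions

For independent binary states and two classes of geometric objectives in fixed dimension, a $(1-\varepsilon)$-optimal adaptive policy can be computed in near-linear or quadratic time. Under a logistic model, it can be learned from a number of episodes that does not depend on the number of items.

These are results about complexity. Our constants are far too large for the scheme to replace the greedy policy in practice. Reducing them is an open problem, as are extensions to regions of very different sizes and to spatially correlated states.

## A Proof of Theorem 1

It suffices to obtain the factor $1-O(\varepsilon)$ for $\varepsilon\le1/4$, with an absolute constant, and then rescale $\varepsilon$.

*Proof of (a).* Let $w=\lceil D/\varepsilon\rceil$ and draw $s$ uniformly from $\{0,\dots,w-1\}$. Delete every item that has a coordinate $z$ with $\lfloor z/r\rfloor\equiv s\pmod w$. Each item survives with probability at least $1-\varepsilon$. By Lemma 1(c), the optimum over the survivors is at least $(1-\varepsilon)\mathrm{OPT}$ in expectation.

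The survivors lie in cubes of side $(w-1)r$, which we take as the cells. Items in different cells are farther than $r$ apart. So $F$ is additive over the cells by (L1).

Let $\eta=1/\lceil(a+1)/\varepsilon\rceil$. Split each cube into subcubes of side $\eta r$, which we take as the types, and fix a representative item in each non-empty type. Let $\hat F(T)$ be the value of $F$ after each token of $T$ is replaced by the token of the same kind of its representative. Then $\hat F$ is monotone, submodular, and $m$-cellular with $m\le(w/\eta)^D$. Applying (L2) in both directions gives
$$e^{-\varepsilon}F\le\hat F\le e^{\varepsilon}F.$$
So running CellPlan on $\hat F$ earns $(1-O(\varepsilon))\mathrm{OPT}$ under $F$. The time follows from Theorem 2. ∎

*Proof of (b).* Let $w=\lceil2D/\varepsilon\rceil$ and draw $s$ as above. The cells are the sets of items in the half-open cubes of side $wr$ whose corners have coordinates in $(s+w\mathbb Z)r$. An item is *inner* if none of its coordinates $z$ has $\lfloor z/r\rfloor\equiv s$ or $s-1\pmod w$. Each item is inner with probability at least $1-\varepsilon$. An inner item can be covered only from its own cell.

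Let $f'$ be the return when $\mathrm{cov}$ counts only inner items, and let $\mathrm{OPT}'$ be its optimum. Then $f'\le f$, $f'$ is additive over the cells, and $\mathbb E[\mathrm{OPT}']\ge(1-\varepsilon)\mathrm{OPT}$. Fix $s$.

For $i\in C$, let $\Gamma_i\subseteq C$ be the inner items that $i$ covers. Let $\eta$ be as in Lemma 2. Choose a maximal set of representatives in $C$ whose sets $\Gamma_i$ differ pairwise in more than $\eta|C|$ items. Assign each item to a representative whose set differs from its own in at most $\eta|C|$ items. This defines the types.

Haussler (1995) proved that a set family of VC dimension at most $v$, whose members differ pairwise on more than an $\eta$ fraction of the ground set, has at most $e(v+1)(2e/\eta)^v$ members. Euclidean balls have VC dimension $D+1$. So the number $m$ of types per cell is bounded in terms of $\varepsilon$, $D$, $\alpha$, and $b$.

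Let $\hat f$ be $f'$ with each $\Gamma_i$ replaced by the set of its representative. This instance is $m$-cellular and can be built in time $O(L^2)$.

Extend an optimal policy for $f'$ by Lemma 2, and thin it to $K$ items by Lemma 1(b). This shows that the optimum for $\hat f$ is at least $(\mathrm{OPT}'-\varepsilon\mathrm{OPT})/(1+2\varepsilon)$. Now run CellPlan on $\hat f$, and extend and thin that policy in the same way. Its return under $f'$, and hence under $f$, is at least $\mathrm{OPT}'-O(\varepsilon)\mathrm{OPT}$. Averaging over $s$ completes the proof. ∎

**Lemma 1.** *(a) If a random subset $T'$ of $T$ contains each token with probability at least $q$, then $\mathbb E F(T')\ge qF(T)$.*

*(b) Let a policy choose at most $k'$ items, and let $k\le k'$. Executing $k$ uniformly random steps out of $k'$ and simulating the others keeps at least a $k/k'$ fraction of its expected return. In particular, $\mathrm{OPT}_{2K}\le2\mathrm{OPT}$.*

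*(c) If a random set of items, independent of $\phi$, contains each item with probability at least $q$, then the optimum over this set is at least $q\,\mathrm{OPT}$ in expectation.*

*Proof.* Order $T$ and write $F(T')$ as a sum of marginal gains. The gain of a token over its predecessors in $T'$ is at least its gain over its predecessors in $T$, which is non-negative. Taking expectations proves (a).

In (b), simulated and real states have the same distribution. So the trajectory seen by the policy has its original distribution, whichever steps are executed, and is independent of that choice. Condition on the trajectory and apply (a). For (c), run an optimal policy, simulate the items outside the random set, and argue in the same way. ∎

**Lemma 2.** *In the proof of (b), set*
$$m_0=\lceil w\sqrt D\rceil^D,\quad\kappa=e^{bw\sqrt D},\quad\gamma=\frac{\varepsilon\alpha}{3m_0},\quad h=\lceil\kappa\log(1/\gamma)\rceil,\quad\eta=\frac{\gamma^2}{3m_0(h+1)}.$$
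*Any policy $\pi$ with at most $K$ items has an explicit extension that chooses the items of $\pi$ and at most $2\varepsilon K$ others. Its final observation $\mathbf y$ satisfies $\mathbb E|f'(\mathbf y)-\hat f(\mathbf y)|\le\varepsilon\mathrm{OPT}$.*

*Proof.* Split the cube of cell $C$ into $m_0$ subcubes of Euclidean diameter at most $r$, and call their item sets *cliques*. Every item covers its own clique. If $p_C$ is the largest probability in $C$, then all probabilities in $C$ lie in $[p_C/\kappa,p_C]$.

We treat the two terms of the return in parallel. For the term $\mathrm{cov}(A)$, let $u=1$ and say that every item *counts*. For the term $\mathrm{cov}(A^+)$, let $u=p_C$ and say that an item counts if its state is $1$. In both cases, the items count independently with probabilities in $[u/\kappa,u]$.

For each term, fix a list of $\lceil h/u\rceil$ items from each clique, or the whole clique if it is smaller. Let $t_u=m_0\lceil h/u\rceil/\gamma$. Once $\pi$ has requested at least $t_u$ items in $C$, the extension chooses the rest of the list. It shows these states to $\pi$ only if $\pi$ requests them. The list has at most $\gamma t_u$ items. So the two lists add at most a $2\gamma\le2\varepsilon$ fraction to the requests in each cell.

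Fix a cell and a term, and condition on the history up to the first request in $C$. The states in $C$ still have their original distribution. The *error* is the absolute difference between the coverage in $C$ under the true sets and under the representatives.

Suppose that the threshold $t_u$ is not reached. Then at most $2t_u$ items are chosen in $C$, and each one that counts adds at most $\eta|C|$ to the error. The expected number that count among the first $\lfloor2t_u\rfloor$ choices is at most $2ut_u\le2m_0(h+1)/\gamma$. So this case contributes at most $2\gamma|C|/3$ to the expected error.

Suppose that the threshold is reached, which requires $|C|\ge t_u$. Call a clique *missed* if none of its listed items counts, and let $X$ be the number of items in missed cliques. The cliques with fewer than $\lceil h/u\rceil$ items together hold at most $\gamma t_u\le\gamma|C|$ items. Any other clique is missed with probability at most $e^{-h/\kappa}\le\gamma$. So $\mathbb EX\le2\gamma|C|$, without conditioning on the threshold being reached.

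Take one listed item that counts from each clique that is not missed. These items show that both coverages are within $X+m_0\eta|C|$ of the number of inner items of $C$, which neither exceeds. So this case contributes at most $2\gamma|C|+\gamma|C|/3$.

The expected error of each term is therefore at most $3\gamma|C|$, given that $\pi$ enters $C$. It is zero if $\pi$ does not. Hence
$$\mathbb E|f'(\mathbf y)-\hat f(\mathbf y)|\le3\gamma\,\mathbb E\Big[\sum_{C\text{ entered}}|C|\Big].$$
For any $K$ or fewer cells, choosing one item from the largest clique of each earns at least $\alpha\sum|C|/m_0$ under $f$. So the sum is always at most $m_0\mathrm{OPT}/\alpha$, and the claim follows. ∎

## B Proof of Theorem 2

*Proof.* We first check that
$$\mathrm{OPT}\le Z\le6\,\mathrm{OPT}.\tag{1}$$
The first batch of a type is its single most likely item. So $\hat V(g/(2K))\ge g-g/(2K)\ge g/2$. Also $\hat V(\lambda)=0$ for $\lambda\ge g$. Thus $\lambda^\circ$ exists. Lemmas 3(b) and 4 give $\mathrm{OPT}\ge\lambda^\circ K$ and
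$$\mathrm{OPT}\le4\lambda^\circ K+V(4\lambda^\circ)\le4\lambda^\circ K+\hat V(2\lambda^\circ)\le6\lambda^\circ K.$$
Since $\lambda_J>Z\ge g$, we have $N_J=0$. So the index $j$ in Phase 2 exists and is at most $J$.

Write $v_C=V_C(\lambda_{j_0+1})$. By Lemma 4, $v_C\le\hat V_C(\lambda_{j_0})$. So
$$v_C\le\varepsilon^7Z\ \text{ for every light }C,\qquad\sum_Cv_C\le Z/\varepsilon.\tag{2}$$

Let $R$ be the optimal value of the objective in Phase 1. By Lemmas 5 and 6 and Equation 1, the expected return of the three phases, before thinning, is at least
$$\frac{R}{(1+\varepsilon)^3}-16\varepsilon Z\ge\frac{\mathrm{OPT}}{(1+\varepsilon)^4}-18\varepsilon Z\ge(1-112\varepsilon)\mathrm{OPT}.$$
They choose at most $K_2\le(1+2\varepsilon)K$ items. By Lemma 1(b), thinning leaves at least $(1-114\varepsilon)\mathrm{OPT}$.

It remains to bound the time. A type with at most $N$ items has $O(\log(2N)/\varepsilon)$ states. Since $(\log x)^t\le t^tx$ for $x\ge1$, any $t$ types with $N$ items in total have at most $O(t/\varepsilon)^tN$ joint states. We solve each cell, with $t\le m$, at $O(\varepsilon^{-1}\log(K/\varepsilon))$ prices.

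There are at most $\varepsilon^{-8}$ heavy cells. So Phase 1 is a dynamic program over $t\le m\varepsilon^{-8}$ types, whose joint state determines $B$. Phase 3 keeps the types in a priority queue, and each choice changes at most $m$ keys. Summing these costs gives the stated bound. ∎

**Lemma 3.** *For every $\lambda>0$:*

*(a) $V_C(\lambda;\mathbf y)$ is non-negative and non-increasing in $\lambda$ and $\mathbf y$. If $g_i(\mathbf y)\le\lambda$ for all unchosen $i$, then $V(\lambda;\mathbf y)=0$.*

*(b) $\min\{\lambda K,V(\lambda)\}\le\mathrm{OPT}\le\lambda K+V(\lambda)$.*

*(c) $V(\lambda;\mathbf y)\ge V(\lambda)-f(\mathbf y)-\mathrm{OPT}_{|\mathrm{dom}(\mathbf y)|}$.*

*Proof.* A policy on all items induces a randomized policy in each cell, with the states of the other cells as its randomness. Conversely, policies of separate cells can be run in sequence. So $V(\lambda;\mathbf y)$ is the best priced value of any policy that continues from $\mathbf y$.

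(a) Stopping has value zero, and monotonicity in $\lambda$ is clear. If $\mathbf y'\succeq\mathbf y$, then any continuation from $\mathbf y'$ can be run from $\mathbf y$. It sees the same distribution of states by independence, and gains at least as much by submodularity. The last claim holds because expected gains never increase.

(b) The upper bound follows by charging an optimal policy $\lambda$ per item. For the lower bound, run an optimal priced policy and cut it off after $K$ items. Let $q$ be the probability that it is cut off. By (a), the lost priced value is at most $qV(\lambda)$. The expected cost is at least $q\lambda K$. So the expected return is at least $(1-q)V(\lambda)+q\lambda K$.

(c) Take the optimal priced policy for $\mathbf 0$ and run it from $\mathbf y$. Answer its requests in $\mathrm{dom}(\mathbf y)$ with fresh simulated states, at no cost. Let $T_1$ and $T_2$ be its real and simulated tokens. Its real gain is at least
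$$F(T_1)-f(\mathbf y)\ge F(T_1\cup T_2)-F(T_2)-f(\mathbf y).$$
The set $T_1\cup T_2$ has the same distribution as in a run from $\mathbf 0$, and the cost is no higher. Finally, $\mathbb EF(T_2)\le\mathrm{OPT}_{|\mathrm{dom}(\mathbf y)|}$. ∎

**Lemma 4.** *Every policy $\pi$ can be coupled with a randomized batched policy that always earns at least as much, and chooses at most $1+\varepsilon$ times as many items of each type. Consequently,*
$$V_C((1+\varepsilon)\lambda)\le\hat V_C(\lambda)\le V_C(\lambda).$$

*Proof.* The batched policy simulates $\pi$. Before it answers the $k$-th request in a type, it chooses batches until it has seen a success or has chosen at least $k$ items of that type. It takes batch $s+1$ only when $k\ge k_s+1$. So it chooses at most $(1+\varepsilon)k$ items.

To define the answers, give each type an independent uniform variable $u\in[0,1]$. Let $p_{(1)}\ge p_{(2)}\ge\dots$ be the sorted probabilities of the type, and let $i_1,i_2,\dots$ be the requests of $\pi$ in it. We couple the two runs as follows.

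* The first real success in the sorted order is at the least $k$ with $\prod_{l\le k}(1-p_{(l)})<u$.
* The first simulated success is at the least $k$ with $\prod_{l\le k}(1-p_{i_l})<u$.

Later states use fresh randomness. In both runs, each item succeeds with its own probability given the past.

The first product is never larger than the second. So, as long as there is no real success, the correct simulated answer is a failure, and the batched policy does not need to know $u$. After the first real success, it samples $u$ from its conditional distribution. Thus the coupling can be implemented.

Every pair (type, kind of token) collected by $\pi$ is also collected by the batched policy, which proves the first claim. Applying it to an optimal policy at the price $(1+\varepsilon)\lambda$ gives the left inequality. The right one is immediate. ∎

**Lemma 5.** $\mathrm{OPT}\le(1+\varepsilon)R+2\varepsilon Z$.

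*Proof.* Take a deterministic optimal policy that chooses exactly $K$ items $i_1,\dots,i_K$, with observations $\mathbf y_0,\dots,\mathbf y_K$. Call a step light if its item is in a light cell. Let $N$ be the number of light steps, and let $G$ be the sum of $g_{i_s}(\mathbf y_{s-1})$ over them. If $f_H$ is the return in the heavy cells, then $\mathrm{OPT}=\mathbb E[f_H+G]$.

Fix $\lambda\ge\lambda_{j_0+1}$ and write $\bar V(\lambda)=\sum_{C\text{ light}}V_C(\lambda)$. For a light step $s$ in cell $C$, let
$$\xi_s=V_C(\lambda;\mathbf y_s)-\mathbb E[V_C(\lambda;\mathbf y_s)\mid\mathbf y_{s-1}],$$
and let $\xi_s=0$ at the other steps. Choosing $i_s$ and then continuing optimally in $C$ is one of the policies in the definition of $V_C(\lambda;\mathbf y_{s-1})$. So
$$g_{i_s}(\mathbf y_{s-1})\le\lambda+V_C(\lambda;\mathbf y_{s-1})-V_C(\lambda;\mathbf y_s)+\xi_s.$$
The value of a cell changes only when one of its items is chosen. Summing over the light steps therefore gives, on every trajectory,
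$$G\le\lambda N+\bar V(\lambda)+X_\lambda,\qquad X_\lambda=\sum_s\xi_s.\tag{3}$$

By Lemma 3(a) and Equation 2, each drop $V_C(\lambda;\mathbf y_{s-1})-V_C(\lambda;\mathbf y_s)$ lies in $[0,\varepsilon^7Z]$, and the drops sum to at most $Z/\varepsilon$. The $\xi_s$ are martingale differences, and $\mathbb E\xi_s^2$ is at most the expected squared drop. Hence
$$\mathbb EX_\lambda^2\le\varepsilon^7Z\cdot Z/\varepsilon=\varepsilon^6Z^2.$$

The best price in Equation 3 depends on the random $N$, so we need a bound that is uniform over the prices. Group $\lambda_{j_0+3},\dots,\lambda_{J+1}$ by the value of $\lfloor\bar V(\lambda)/(\varepsilon Z)\rfloor$. There are at most $2\varepsilon^{-2}$ groups. Let $\Lambda$ contain the smallest price of each group, and let $X=\max_{\lambda\in\Lambda}|X_\lambda|$. Then
$$\mathbb EX\le(2\varepsilon^{-2}\cdot\varepsilon^6Z^2)^{1/2}\le\varepsilon Z.$$
Replacing a price by the smallest one in its group increases $\lambda N+\bar V(\lambda)$ by at most $\varepsilon Z$. Also $\bar V(\lambda_{j+1})\le W_j$ by Lemma 4. So
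$$G\le\min_{j_0+2\le j\le J}(\lambda_{j+1}N+W_j)+\varepsilon Z+X\le(1+\varepsilon)U(N)+\varepsilon Z+X.$$
It follows that $\mathrm{OPT}\le(1+\varepsilon)\mathbb E[f_H+U(N)]+2\varepsilon Z$.

Now simulate the states of all light items. The optimal policy becomes a randomized policy on the heavy cells that chooses $K-N$ items, with the same joint distribution of $f_H$ and $N$. Its batched version from Lemma 4 earns at least $f_H$ and chooses at most $K-N+\lfloor\varepsilon K\rfloor$ items. So it is feasible in Phase 1 and leaves $B\ge N$. Since $U$ is non-decreasing, $R\ge\mathbb E[f_H+U(N)]$. ∎

**Lemma 6.** *Before thinning, the expected return of the three phases is at least $R/(1+\varepsilon)^3-16\varepsilon Z$.*

*Proof.* We bound the losses in Phases 2 and 3, and then add up the gains.

*Phase 2.* Condition on Phase 1. Consider a light cell with a price $\lambda_l$, where $l\ge j_0+2$, at any moment between batches. Let $\rho$ and $\nu$ be the expected gain and the expected number of items in the rest of its policy. That policy is optimal and could stop, so $\rho-\lambda_l\nu\ge0$. By Lemma 3(a), $\rho-\lambda_{l-1}\nu\le v_C$. Subtracting gives $\varepsilon\lambda_{l-1}\nu\le v_C$. Since $\lambda_{l-1}\ge\varepsilon Z/K$, Equation 2 yields
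$$\nu\le\varepsilon^5K,\qquad\rho\le2v_C/\varepsilon.\tag{4}$$

Let $Y_C$ be the number of items chosen in $C$ if the phase is never aborted, and let $b_1,b_2,\dots$ be the sizes of its batches. We have $Y_C^2\le2\sum_sb_s(b_s+b_{s+1}+\cdots)$, and $b_s$ is known before batch $s$ is observed. So Equation 4 gives $\mathbb EY_C^2\le2\varepsilon^5K\,\mathbb EY_C$.

The $Y_C$ are independent, and their sum $Y$ has mean at most $B\le2K$. Thus $\mathrm{Var}(Y)\le4\varepsilon^5K^2$. An abort requires $Y>B+\varepsilon K$, because $Y$ and $B$ are integers. By Chebyshev's inequality, it has probability at most $4\varepsilon^3$. At an abort, the expected gain that remains is at most $2Z/\varepsilon^2$, by Equations 2 and 4. So aborting loses at most $8\varepsilon Z$ in expectation.

*Phase 3.* Let $\lambda'=\lambda_{j_0-1}$. The number of steps available to this phase is some $k_3\ge\max\{B-Y,0\}$. Let $\mathbf y$ be the final observation, and let $\mathcal E$ be the event that $V(\lambda';\mathbf y)=0$.

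Outside $\mathcal E$, Lemma 3(a) gives an unchosen item whose expected gain exceeds $\lambda'$ at the end, and hence at every earlier step. Then all $k_3$ steps are used, and each has expected gain above $\lambda'$. So the expected gain of Phase 3 is at least
$$\lambda'\,\mathbb Ek_3-2\lambda'K\,P(\mathcal E).$$

If $j_0=0$, then the subtracted term is at most $2\varepsilon Z$. If $j_0\ge1$, then $V(\lambda')\ge\hat V(\lambda')>Z/\varepsilon>\mathrm{OPT}$. So Lemma 3(b) forces $\lambda'K\le\mathrm{OPT}\le Z$. On $\mathcal E$, Lemmas 3(c) and 1(b) give
$$f(\mathbf y)\ge Z/\varepsilon-2Z\ge Z/(2\varepsilon).$$
Since $\mathbb Ef(\mathbf y)\le\mathrm{OPT}_{2K}\le2Z$, Markov's inequality gives $P(\mathcal E)\le4\varepsilon$. In both cases, the subtracted term is at most $8\varepsilon Z$.

*Total.* Condition on Phase 1 again. Consider the expected gain of Phase 2 without aborting, plus $\lambda'\mathbb Ek_3$. If $j=j_0+2$, this quantity is at least
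$$W_j+\lambda_jN_j+\lambda'(B-N_j)\ge W_j+\lambda'B\ge U(B)/(1+\varepsilon)^3.$$
Otherwise, since $W_{j-1}\ge W_j$, it is at least
$$q(W_{j-1}+\lambda_{j-1}N_{j-1})+(1-q)(W_j+\lambda_jN_j)\ge W_j+\lambda_{j-1}B\ge U(B)/(1+\varepsilon).$$
Add the return of Phase 1, take expectations, and subtract the two losses of $8\varepsilon Z$. ∎

## C Proof of Theorem 3

*Proof.* We bound the estimation error summed over any $K$ items, and then its effect on any policy. Write $\ell=\log(1+4n_0Kc^2S^2)$, $M=M_{n_0+1}$, and $\Delta=\hat\theta-\theta^*$.

Let $\Psi_t$ be the sum of the $K$ largest values of $\|\mathbf x_i\|^2_{M_t^{-1}}$. It is non-increasing in $t$. The matrix $M_t^{-1/2}(M_{t+1}-M_t)M_t^{-1/2}$ is positive semi-definite with trace $\Psi_t$. So $\det M_{t+1}\ge(1+\Psi_t)\det M_t$. Therefore
$$n_0\log(1+\Psi_{n_0+1})\le\log\frac{\det M}{\det M_1}\le d\ell.$$
Since $n_0\ge d\ell$, this gives $\Psi_{n_0+1}\le2d\ell/n_0$.

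Let $\bar M=M-M_1$, and let $\mathbf s$ be the gradient of the log-likelihood at $\theta^*$. The design does not depend on the observed states. So $\mathbf s$ has mean zero, lies in the range of $\bar M$, and has covariance at most $\bar M/4$. On the ball $\|\theta\|_2\le S$, the Hessian of the log-likelihood is at most $-c_\mu\bar M$. The optimality of $\hat\theta$ gives
$$0\le\mathbf s^\top\Delta-\tfrac{c_\mu}{2}\|\Delta\|^2_{\bar M}.$$
Thus $\|\Delta\|_{\bar M}\le2\|\mathbf s\|_{\bar M^\dagger}/c_\mu$, where $\bar M^\dagger$ is the pseudoinverse, and $\mathbb E\|\Delta\|^2_{\bar M}\le d/c_\mu^2$. Since $\|\Delta\|^2_{M_1}\le1$, we get $\mathbb E\|\Delta\|_M^2\le2d/c_\mu^2$. By the Cauchy-Schwarz inequality,
$$\zeta^2:=\max_{|A|\le K}\sum_{i\in A}(\mathbf x_i^\top\Delta)^2\le\Psi_{n_0+1}\|\Delta\|_M^2,\qquad\mathbb E\zeta^2\le\frac{4d^2\ell}{n_0c_\mu^2}\le\varepsilon^2c_\mu^2.$$

Now fix $\hat\theta$ and any randomized policy with at most $K$ items. The Kullback-Leibler divergence between Bernoulli distributions with means $\mu(u)$ and $\mu(u')$ is at most $(u-u')^2/8$. By the chain rule, the divergence between the trajectories of the policy under $\theta^*$ and $\hat\theta$ is at most $\zeta^2/8$. By Pinsker's inequality, their total variation distance is at most $\zeta/4$.

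Every $p_i$ is at least $c_\mu$. So Lemma 1(a), applied to all tokens of a fixed set of at most $K$ items, shows that no return exceeds $\mathrm{OPT}/c_\mu$. The expected returns of the policy under $\theta^*$ and $\hat\theta$ therefore differ by at most $\beta=\zeta\,\mathrm{OPT}/(4c_\mu)$.

Theorem 1 applies to the probabilities $\hat p_i$. In the neighborhood case, this holds with $b=Sr$ by Section 4.1. The optimum under $\hat\theta$ is at least $\mathrm{OPT}-\beta$. So the planned policy has a true expected return of at least
$$(1-\varepsilon/2)(\mathrm{OPT}-\beta)-\beta\ge(1-\varepsilon/2)\mathrm{OPT}-2\beta.$$
Since $\mathbb E\zeta\le\varepsilon c_\mu$, we have $2\,\mathbb E\beta\le\varepsilon\mathrm{OPT}/2$. Thus every episode after $n_0$ has expected return at least $(1-\varepsilon)\mathrm{OPT}$. Each earlier episode adds at most $\mathrm{OPT}$ to $R_\varepsilon(n)$. ∎
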